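\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Testing whether a distribution is formed by a given quantum, and its optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A distribution on $n$ cells is $M$-grained if all its values are multiples of the quantum $1/M$. Goldreich asked how many samples are needed to distinguish such distributions from those that are $\eps$-far from all of them. The answer is known for constant $\eps$ and $n=\Theta(M)$. This work determines it, up to absolute constants, as a function of all three parameters. For $\eps\le 10^{-3}$ and $n\ge 4\eps M+2$, it is
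\[
\Theta\left(\frac{M}{\eps\log(2+\eps M)}+\frac{\sqrt{\min(n,M)}}{\eps^2}\right),
\]
while no sample is needed for $n\le 4\eps M$. Thus, the known bound $O(M/(\eps^2\log M))$ is not optimal. For $4\eps M+2\le n\le M/2$, the same order holds for the quantum distributions of Bonnici, in which every cell receives at least one quantum. The tester estimates a divergence from the grid of the multiples of the quantum. The lower-bound compares integer and half-integer multiplicities which share many moments.
\end{abstract}

\section{Introduction}
A distribution which describes a population of $M$ individuals takes values that are multiples of $1/M$. In property testing such distributions are called $M$-grained, and they are used for reducing identity testing to uniformity testing \cite{goldreich}. When no value is zero, Bonnici calls them quantum distributions \cite{bonnici} (no quantum mechanics is involved). He shows that a common quantum makes the Kullback--Leibler (KL) divergence bounded, because it puts a floor under every probability. The largest divergence is given by a distribution $U$ which keeps all cells but one at the floor. This bound rests on the hypothesis that the distributions are formed by the quantum, and it is natural to ask how many observations are needed to check such a hypothesis.

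For grained distributions, the question was raised by Goldreich \cite{goldreich}. It has three parameters: the quantity $M$, the number $n$ of cells and the distance $\eps$ that must be detected. For $n=\Theta(M)$, learning the distribution up to a relabelling of the cells gives a tester with $O(M/(\eps^2\log M))$ samples, if $\eps$ is not too small \cite{valiant,hjw}. For $n=\Theta(M)$ and constant $\eps$, Goldreich and Ron proved that $\Omega(M^{\alpha})$ samples are needed for every $\alpha<1$, and they conjectured the order $M/\log M$ \cite{gr}. Their conjecture was proved by Canonne, Sen and Yang \cite{csy}. To the best of our knowledge, the dependence on $\eps$, and its interplay with $n$, have remained undetermined. For the related problem of testing the support size, the dependence on $\eps$ has been settled only recently \cite{fph,wang}.
\\

The present work gives matching bounds in the three parameters. For $n\ge M\ge3$, they reduce to
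\[
\Theta\left(\frac{M}{\eps\log M}+\frac{\sqrt M}{\eps^2}\right).
\]
As in \cite{bonnici}, probabilities are counted in quanta. Here, the unknown distribution is compared with its own rounding to the quantum. The resulting divergence is bounded by smooth functions which vanish on the admissible multiplicities, so it can be detected without learning how many quanta each cell holds. The maximization theorem of \cite{bonnici} is not invoked, but its distribution $U$ resembles the main hard instances.

\section{Quantum and grained distributions}
Let $M,n\ge2$ be integers. For a probability distribution $P$ on the cells $1,\dots,n$, the real number $x_i=MP_i$ is called the {\it multiplicity} of cell $i$. Thus, $\sum_i x_i=M$. Logarithms are natural, and $c,C$ denote positive absolute constants which may change from line to line.

\begin{definition}[Grained and quantum distributions]
$\mathbb{G}_{M,n}$ is the set of distributions whose multiplicities are non-negative integers. For $n\le M$, $\mathbb{Q}_{M,n}$ is the set of distributions whose multiplicities are positive integers.
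\end{definition}

The two classes are treated together. The symbol $\mathbb{K}$ denotes either of them, and $b$ denotes its {\it floor}, namely $b=0$ for $\mathbb{G}_{M,n}$ and $b=1$ for $\mathbb{Q}_{M,n}$. In both cases $bn\le M$. The total variation distance is $TV(P,Q)=\frac12\sum_i|P_i-Q_i|$, and $TV(P,\mathbb{K})$ is its minimum over $Q\in\mathbb{K}$.

\begin{definition}[Sample complexity]
A tester receives independent samples from an unknown $P$. It must accept with probability at least $2/3$ if $P\in\mathbb{K}$, and reject with probability at least $2/3$ if $TV(P,\mathbb{K})>\eps$. The least number of samples for which a tester exists is denoted by $S(\mathbb{K},\eps)$.
\end{definition}

\begin{remark}
If $n\le4\eps M$, then $S(\mathbb{G}_{M,n},\eps)=0$.
\end{remark}
In fact, the usual systematic rounding applies. Take $\xi$ uniform in $[0,1)$ and assign $\lfloor x_1+\dots+x_i+\xi\rfloor-\lfloor x_1+\dots+x_{i-1}+\xi\rfloor$ quanta to cell $i$. The total is $M$, and the expected error in a cell with fractional part $f$ is $2f(1-f)\le1/2$. Hence, every $P$ is within distance $n/(4M)$ of $\mathbb{G}_{M,n}$.
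\\

The following notation is used throughout:
\begin{equation}
s=\min(n,M),\qquad \Lambda=\log(2+\eps M),\qquad B=\frac{M}{\eps\Lambda}+\frac{\sqrt s}{\eps^2}.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $0<\eps\le10^{-3}$ and $n\ge4\eps M+2$. Then
\[
cB\le S(\mathbb{G}_{M,n},\eps)\le CB .
\]
If, in addition, $n\le M/2$, then the same bounds hold for $S(\mathbb{Q}_{M,n},\eps)$.
\end{theorem}

The upper-bound is proved in Section \ref{sec:upper}, for all $\eps\in(0,1]$ and all $n$ for which the class is defined. The lower-bound is proved in Section \ref{sec:lower}.

\section{A notion of divergence from the grid}

\begin{definition}[Grid divergence]
Let $m_i$ be nearest to $x_i$ among the integers that are at least $b$. The grid divergence of $P$ is
\begin{equation}
D(P)=\sum_i d_i,\qquad d_i=\frac{(x_i-m_i)^2}{\max(x_i,m_i)},
\end{equation}
where $0/0=0$.
\end{definition}

It vanishes exactly on $\mathbb{K}$. It controls the distance from $\mathbb{K}$ and, when the floor is positive, it also controls an entropic divergence.

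\begin{proposition}
\label{prop:grid}
Let $M'=\sum_i m_i$. Then
\[
|M'-M|\le\sqrt{2MD(P)},\qquad TV(P,\mathbb{K})\le\sqrt{2D(P)/M}.
\]
If $b=1$, the quantum distribution $Q_i=m_i/M'$ satisfies $KL(P||Q)\le 3D(P)/(2M)$.
\end{proposition}
\begin{proof}
The value $\max(x_i,m_i)$ is at most $2x_i$ if $b=0$, and at most $x_i+1$ if $b=1$. In both cases, the sum of these values is at most $2M$. By the Cauchy--Schwarz inequality,
\[
|M'-M|\le\rho:=\sum_i|x_i-m_i|\le\sqrt{2MD(P)}.
\]
If $M'<M$, the missing quanta are added to the last cell. If $M'>M$, the extra quanta are removed from cells above the floor, which is possible because $bn\le M$. This gives a member of $\mathbb{K}$ at distance at most $2\rho/(2M)$ from $P$.

For $b=1$, the inequality $\log u\le u-1$, used twice, gives
\[
M\cdot KL(P||Q)\le\sum_i\Big(x_i\log\frac{x_i}{m_i}-x_i+m_i\Big)\le\sum_i\frac{(x_i-m_i)^2}{m_i}.
\]
Since $m_i\ge1$, we have $\max(x_i,m_i)\le 3m_i/2$, and the last claim follows.
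\end{proof}

The integers $m_i$ are unknown to the tester. They are eliminated by means of the functions
\begin{equation}
h_r(x)=\frac{1-\cos2\pi x}{x^r},\qquad r=0,1,2,
\end{equation}
which are extended to $x=0$ by continuity. They are non-negative for $x\ge0$ and vanish on the positive integers. Moreover, $h_0(0)=h_1(0)=0$ and $h_2\le h_2(0)=2\pi^2$.

\begin{proposition}
\label{prop:smooth}
Every cell satisfies $8d_i\le h_1(x_i)+b\,h_2(x_i)$. If $x_i\ge1/2$, then $8d_i\le h_0(x_i)/x_i\le2/x_i$.
\end{proposition}
\begin{proof}
If $\delta$ is the distance from $x$ to the integers, then $h_0(x)=2\sin^2\pi x\ge8\delta^2$. When $b=0$ or $x_i\ge1/2$, this distance is $|x_i-m_i|$, thus $8d_i\le h_1(x_i)$. In the remaining case, $b=1$ and $x_i<1/2$, thus $d_i\le1$ and $h_2(x_i)\ge8$.
\end{proof}

\section{Upper-bound of the sample complexity}
\label{sec:upper}
By Proposition \ref{prop:grid}, it is sufficient to distinguish
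\begin{equation}
\label{eq:hyp}
D(P)=0\qquad\text{from}\qquad D(P)\ge\eps^2M/2 .
\end{equation}
Let $A$ be a large absolute constant, on which the constants $c,C$ of the estimates below do not depend. Set $t=AB/M$, so that
\begin{equation}
\label{eq:t}
t\ge\frac{A}{\eps\Lambda},\qquad t\,\eps^2M\ge A\sqrt s .
\end{equation}
A number of samples with law $\Poi(tM)$ is drawn. The counts $N_i$ of the cells are then independent, with laws $\Poi(tx_i)$, and $t$ is the expected number of samples per quantum. A test with error at most $1/10$ in this model yields, by Markov's inequality, a test with $\lceil10AB\rceil$ samples and error at most $1/5$.

The aim is to estimate sums of the form $\sum_i h_r(x_i)$. This is a $\chi^2$-type test, as in \cite{adk}, but without a reference distribution. The argument has two parts. When $t$ is large, damped versions of the $h_r$ have good unbiased estimators. When $t$ is small, they are replaced by approximations. Propositions \ref{prop:dense} and \ref{prop:sparse} cover the two parts, and together they prove the upper-bound.

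\subsection{Many samples per quantum}
The estimators come from the generating function of the Poisson law, as the classical estimator of Good and Toulmin does \cite{gt}.

\begin{proposition}
\label{prop:var}
Let $t\ge64$, $a=64/t$ and $\phi_r(x)=e^{-ax}h_r(x)$. There are real functions $\psi_r$ such that, for all $x\ge0$ and $N\sim\Poi(tx)$, we have $\E\psi_r(N)=\phi_r(x)$ and
\begin{align*}
\Var\,\psi_0(N)&\le C\Big(\phi_0(x)+\frac xt\Big),\\
\Var\,\psi_r(N)&\le C\Big(\frac{\phi_r(x)}{t}+\frac{\min(1,x)}{t^2}\Big),\qquad r=1,2.
\end{align*}
\end{proposition}
\begin{proof}
We have $h_0(x)=1-\cos2\pi x$ and
\begin{equation}
\label{eq:fourier}
h_1(x)=\int_0^{2\pi}\sin(vx)\,dv,\qquad h_2(x)=\int_0^{2\pi}(2\pi-v)\cos(vx)\,dv .
\end{equation}
Thus, $\phi_r(x)=\int e^{wx}\,d\nu_r(w)$ for a finite complex measure $\nu_r$ with compact support, which is symmetric under conjugation. Define the real function $\psi_r(N)=\int(1+w/t)^N d\nu_r(w)$. Since $\E z^N=e^{tx(z-1)}$, its mean is $\phi_r(x)$, and its second moment is $\iint e^{(w+w')x}e^{xww'/t}\,d\nu_r(w)\,d\nu_r(w')$. By expanding the last exponential,
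\begin{equation}
\label{eq:series}
\Var\,\psi_r(N)=\sum_{j\ge1}\frac{(x/t)^j}{j!}\,\phi_r^{(j)}(x)^2 .
\end{equation}
The variance is zero at $x=0$, so let $x>0$.

Firstly, consider the term $j=1$. Write $h_r=2\sigma_r^2$, with $\sigma_r(x)=x^{-r/2}\sin\pi x$. Then $(h_r')^2=8h_r(\sigma_r')^2$ and, since $a\le1$,
\[
(\phi_r')^2\le2e^{-ax}\phi_r\cdot\big(8(\sigma_r')^2+h_r\big).
\]
The last factor is at most $C$ for $r=0$. It is at most $C/x$ for $r=1,2$, because $|\sigma_1'|\le 3\pi/(2\sqrt x)$, $|\sigma_2'|\le C/(1+x)$ and $xh_r\le2\pi$. Since $(x/t)e^{-ax}\le1$, the term $j=1$ is at most $C\phi_0$ for $r=0$. It is at most $C\phi_r/t$ for $r=1,2$.

For the other terms, we claim that $|h_r^{(j)}(x)|\le C\,7^j(1+x)^{-r}$ for every $j\ge0$. This is immediate if $r=0$ or $j=0$. Otherwise, differentiate (\ref{eq:fourier}) under the integral sign, which gives the weights $v^j$ and $(2\pi-v)v^j$. For $x\le1$, the integrals are at most $C(2\pi)^j$. For $x>1$, integrate by parts $r$ times, noticing that the second weight vanishes at both endpoints. The result is at most $Cj^2(2\pi)^jx^{-r}$, and the claim follows because $2\pi<7$.

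By the Leibniz rule, $|\phi_r^{(j)}(x)|\le C\,8^je^{-ax}(1+x)^{-r}$. Hence, the terms $j\ge2$ of (\ref{eq:series}) sum to at most
\[
C\,\frac{e^{-2ax}}{(1+x)^{2r}}\sum_{j\ge2}\frac{(ax)^j}{j!}\le C\,\frac{x^2e^{-ax}}{t^2(1+x)^{2r}} .
\]
This is at most $Cx/t$ for $r=0$, and at most $C\min(1,x)/t^2$ for $r=1,2$.
\end{proof}

\begin{proposition}
\label{prop:dense}
If $A$ is large enough and $t\ge64$, the hypotheses (\ref{eq:hyp}) can be distinguished with error at most $1/10$.
\end{proposition}
\begin{proof}
Let $Z_r=\sum_i\psi_r(N_i)$, whose mean is $\mu_r=\sum_i\phi_r(x_i)$. Since $\sum_i\min(1,x_i)\le s$, Proposition \ref{prop:var} gives
\begin{equation}
\label{eq:varZ}
\Var\,Z_0\le C\Big(\mu_0+\frac Mt\Big),\qquad \Var\,Z_r\le C\Big(\frac{\mu_r}t+\frac s{t^2}\Big)\quad(r=1,2).
\end{equation}
Define the thresholds
\[
\theta_0=t\eps^2Me^{-64/(t\eps)},\qquad\theta_1=\theta_2=e^{-64}\eps^2M/2 .
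\]
The index $r=1$ is always called active, $r=2$ is active if $b=1$, and $r=0$ is active if $t<1/\eps$. The test rejects if $Z_r\ge\theta_r/2$ for some active $r$.

If $D(P)=0$, then $\mu_r=0$ for every active $r$. Suppose that $D(P)\ge\eps^2M/2$. By Proposition \ref{prop:smooth}, a cell with $x_i>1/\eps$ has $d_i\le\eps^2x_i/4$, so these cells contribute at most $\eps^2M/4$ to $D(P)$. Thus, at least $\eps^2M/8$ comes either from the cells with $x_i\le t$, or from those with $t<x_i\le1/\eps$. In the first case, the same proposition gives $\mu_1+b\mu_2\ge e^{-64}\eps^2M$. In the second case, $r=0$ is active and $h_0(x_i)\ge8td_i$ on these cells, so $\mu_0\ge\theta_0$. In both cases, $\mu_r\ge\theta_r$ for some active $r$.

By Chebyshev's inequality, the probability that $Z_r$ falls on the wrong side of $\theta_r/2$ is at most $4\Var\,Z_r/\theta_r^2$ if $\mu_r=0$, and at most $4\Var\,Z_r/\mu_r^2$ if $\mu_r\ge\theta_r$. For $r=1,2$, by (\ref{eq:varZ}) and (\ref{eq:t}), it is therefore at most
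\[
C\Big(\frac1{t\theta_r}+\frac{s}{(t\theta_r)^2}\Big)\le\frac CA .
\]
If $r=0$ is active, put $y=\eps M$. Then $A/\Lambda\le t\eps<1$, which forces $y>e^A-2$. For large $A$,
\[
\theta_0\ge\frac y\Lambda(2+y)^{-64/A}\ge y^{0.9},\qquad \frac Mt\le y\Lambda .
\]
Hence, the probability is at most $C(y^{-0.9}+y^{-0.8}\log(2+y))$. Each of the three bounds is below $1/30$ when $A$ is large.
\end{proof}

\subsection{Few samples per quantum}
When $t$ is small, the factor $t^{-j}$ in (\ref{eq:series}) makes the variance too large. Polynomial approximation is the standard remedy \cite{wy}. The error is here bounded by duality and complex analysis, a method that is used in \cite{psw} for population recovery.

\begin{proposition}
\label{prop:approx}
Let $t>0$, let $L\ge1$ be an integer, and suppose that $\eta=(2\pi+t)^4/(Lt)^2\le1$. There is a real function $\gamma$ on the integers, vanishing outside $\{0,\dots,L-1\}$, such that $|\gamma|\le6\cdot9^L$ and
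\[
|\E\gamma(N)-h_2(x)|\le\eta\qquad\text{for all }x\ge0\text{ and }N\sim\Poi(tx).
\]
\end{proposition}
\begin{proof}
Let $V$ be the space of the functions $e^{-tx}p(x)$, with $p$ a real polynomial of degree less than $L$. It is a finite-dimensional subspace of $C_0[0,\infty)$, the space of continuous functions vanishing at infinity, which also contains $h_2$. By the Hahn--Banach and Riesz theorems, the uniform distance from $h_2$ to $V$ equals $\int h_2\,d\nu$ for a real signed measure $\nu$ of norm at most $1$ which annihilates $V$.

The function $F(w)=\int e^{-wx}d\nu(x)$ is analytic and bounded by $1$ for $\mathrm{Re}\,w>0$, and it has a zero of order at least $L$ at $w=t$. By the Schwarz lemma,
\begin{equation}
\label{eq:schwarz}
|F(w)|\le\Big|\frac{w-t}{w+t}\Big|^L\le\exp\Big(-\frac{2Lt\,\mathrm{Re}\,w}{|w+t|^2}\Big).
\end{equation}
Next, we have
\[
1-\cos X=\int_0^X ye^{-y}\big(1+2\sin(X-y)\big)\,dy,
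\]
because the Laplace transform of the right side is $(z+1)^{-2}\big(\frac1z+\frac2{z^2+1}\big)=\frac1{z(z^2+1)}$. With $X=2\pi x$ and $y=ux$, this becomes
\[
h_2(x)=\int_0^{2\pi}ue^{-ux}\big(1+2\sin((2\pi-u)x)\big)\,du .
\]
Integration against $\nu$ involves $F$ at the points $u$ and $u+\mathrm{i}(2\pi-u)$. Both have real part $u$ and modulus at most $2\pi$. Thus, (\ref{eq:schwarz}) gives
\[
\int h_2\,d\nu\le3\int_0^\infty u\exp\Big(-\frac{2Ltu}{(2\pi+t)^2}\Big)du=\frac34\,\eta .
\]

Let $e^{-tx}p(x)$ be a best approximation, and write $p(x)=\sum_{j<L}\gamma(j)(tx)^j/j!$. Then $\E\gamma(N)=e^{-tx}p(x)$, and it remains to bound $\gamma$. The polynomial $g(y)=p(y/(2t))$ satisfies $|g(y)|\le(2\pi^2+1)e^{y/2}\le21e^{y/2}$ for $y\ge0$. The Laguerre polynomials $\sum_j\binom kj(-y)^j/j!$ are orthonormal for $e^{-y}dy$. Hence, the coefficients $g_k$ of $g$ in this basis satisfy
\[
|g_k|\le21\sum_j\binom kj2^{j+1}=42\cdot3^k .
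\]
Finally, $\gamma(j)=(-2)^j\sum_{k<L}\binom kjg_k$, so $|\gamma(j)|\le42\sum_{k<L}9^k\le6\cdot9^L$.
\end{proof}

\begin{proposition}
\label{prop:sparse}
If $A$ is large enough and $t<64$, the hypotheses (\ref{eq:hyp}) can be distinguished with error at most $1/10$.
\end{proposition}
\begin{proof}
By (\ref{eq:t}), $\eps\Lambda>A/64$. In particular, for large $A$, both $\eps$ and $t$ are at least $1/\Lambda$. Take $L=\lceil\Lambda/10\rceil$. Then $Lt\ge A/(10\eps)$, so $\eta\le\eps^2/2$ for large $A$. With $\gamma$ as in Proposition \ref{prop:approx}, define
\[
Z=\sum_i\Big(\frac{N_i}{t}\,\gamma(N_i-1)+b\,\gamma(N_i)\Big).
\]
Its mean is $\sum_i(x_i+b)\,\E\gamma(N_i)$. This differs by at most $2\eta M\le\eps^2M$ from
\[
\sum_i(x_i+b)h_2(x_i)=\sum_i\big(h_1(x_i)+b\,h_2(x_i)\big).
\]
The last sum is $0$ under the first hypothesis. By Proposition \ref{prop:smooth}, it is at least $4\eps^2M$ under the second one. The test rejects if $Z\ge2\eps^2M$, so an error requires $|Z-\E Z|\ge\eps^2M$.

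The $i$-th summand of $Z$ differs from its value at $N_i=0$ by at most $CL9^L/t$, and $N_i>0$ with probability at most $tx_i$. Moreover, $81^L\le81\sqrt{2+M}$. Therefore,
\[
\Var\,Z\le CL^2\,81^L\,M/t\le C\Lambda^3M^{3/2}.
\]
By Chebyshev's inequality, the error is at most $C\Lambda^7/\sqrt M$. Since $A/64<\Lambda\le\log(2+M)$, this is below $1/10$ for large $A$.
\end{proof}

\begin{remark}
For quantum distributions, the test also certifies closeness in entropic divergence. If it accepts $P$ with probability greater than $1/3$, then $D(P)<\eps^2M/2$. By Proposition \ref{prop:grid}, $KL(P||Q)<\eps^2$ for some $Q\in\mathbb{Q}_{M',n}$ with $|M'-M|<\eps M$.
\end{remark}

\section{Lower-bound of the sample complexity}
\label{sec:lower}
In this section, the hypotheses of Theorem \ref{thm:main} are assumed. The two terms of $B$ are obtained separately, in Propositions \ref{prop:low1} and \ref{prop:low2}.

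\subsection{Small displacements of many cells}
The term $\sqrt s/\eps^2$ follows from the construction of Paninski \cite{paninski}. It is only necessary that no cell is moved by more than half a quantum.

\begin{proposition}
\label{prop:low1}
$S(\mathbb{K},\eps)\ge c\sqrt s/\eps^2$.
\end{proposition}
\begin{proof}
Let $P^0\in\mathbb{K}$ spread the $M$ quanta as evenly as possible on the first $s$ cells. These cells have $x_i\ge\max(1,M/(2s))$. Put $v=\lfloor s/2\rfloor$, so that $2v>4\eps M$ and $s\le3v$, and put $\delta=\min(1/2,\,2\eps M/v)$. For $\sigma\in\{-1,1\}^v$, let $P^\sigma$ be obtained by adding $\sigma_j\delta$ to $x_{2j-1}$ and subtracting it from $x_{2j}$, for each $j\le v$. Then $TV(P^\sigma,\mathbb{K})\ge v\delta/M>\eps$.

We have $\sum_{i\le s}P_i^\sigma P_i^{\sigma'}/P_i^0=1+\sum_j\sigma_j\sigma_j'\beta_j$, where
\[
\beta_j=\frac{\delta^2}{M}\Big(\frac1{x_{2j-1}}+\frac1{x_{2j}}\Big)\le\frac{48\eps^2}{v}.
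\]
Compare $S$ samples from $P^\sigma$, for a uniformly random $\sigma$, with $S$ samples from $P^0$. If $\sigma'$ is an independent copy of $\sigma$, their $\chi^2$ divergence satisfies
\[
1+\chi^2=\E\Big(1+\sum_j\sigma_j\sigma_j'\beta_j\Big)^S\le\prod_j\cosh(S\beta_j)\le\exp(CS^2\eps^4/v).
\]
A tester forces a total variation distance of at least $1/3$, thus $\chi^2\ge4/9$. The claim follows.
\end{proof}

\subsection{Half-quantum displacements of few cells}
A distribution is far from $\mathbb{K}$ as soon as more than $4\eps M$ cells have half-integer multiplicities. So few cells can hold about $1/\eps$ quanta each, and half a quantum is harder to see in a heavy cell. This is the origin of the factor $1/\eps$. The displacement is hidden by matching moments, as in \cite{rrss,wy}.

As a special case, let $Y$ take the values $0,1,2,3$ with weights $1,3,3,1$. Conditioned on being even, it has mean $3/2$ and second moment $3$. Conditioned on being odd, it has the same two moments. Thus, two moments do not reveal whether $Y/2$ is an integer. The next statement extends this example to any number of moments while keeping the mean bounded.

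\begin{proposition}
\label{prop:block}
For every integer $\ell\ge1$ there is a random integer $Y\in[0,\ell^2+2]$ such that $\E Y\le8$, $\E Y^2\le10\ell$ and
\[
\E\big[(-1)^YY^r\big]=0\qquad\text{for }0\le r\le\ell+1 .
\]
\end{proposition}
\begin{proof}
Take the $\ell+3$ nodes $0$, $1$ and $j^2+2$, for $0\le j\le\ell$. In increasing order, they are alternately even and odd. Give to the node $y$ a probability proportional to $\prod_{y'\ne y}|y-y'|^{-1}$, where $y'$ ranges over the nodes. By Lagrange interpolation, $\sum_y y^r\prod_{y'\ne y}(y-y')^{-1}=0$ for $r\le\ell+1$. The signs of the products alternate, which proves the stated identities.

The product of the values $|j^2-i^2|$, over $0\le i\le\ell$ with $i\ne j$, equals $(\ell!)^2$ for $j=0$. For $j\ge1$ it equals $(\ell-j)!(\ell+j)!/2\ge(\ell!)^2/2$. The nodes $0$ and $1$ add the factor $(j^2+1)(j^2+2)$. Hence, for $j\ge1$,
\[
\Pr(Y=j^2+2)\le\frac{\Pr(Y=j^2+2)}{\Pr(Y=2)}\le\frac4{(j^2+1)(j^2+2)} .
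\]
It follows that $\E Y\le2+4\sum_{j\ge1}(j^2+1)^{-1}\le8$ and $\E Y^2\le4+6\ell\le10\ell$.
\end{proof}

When independent copies of $Y$ are added, the numbers of vanishing moments add too. Thus, a larger mean can be traded for a shorter range.

\begin{proposition}
\label{prop:cell}
Let $J\ge1$ and $L\ge3$ be integers, and let $t=J/(200L)$. There are random variables $X^0,X^1\ge J$ such that:
\begin{enumerate}
\item $X^0$ is an integer and $X^1$ is an integer plus $1/2$;
\item they have the same mean, at most $5J$, and the same variance, at most $5L$;
\item the mixtures $\E\,\Poi(tX^0)$ and $\E\,\Poi(tX^1)$ are at total variation distance at most $2\cdot3^{-L}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $q=\min(J,L)$ and $\ell=\lceil L/q\rceil$, so that $L\le q\ell\le2L$. Let $T$ be the sum of $q$ independent copies of the variable $Y$ of Proposition \ref{prop:block}. The function $\E[(-1)^Te^{zT}]=(\E[(-1)^Ye^{zY}])^q$ has a zero of order at least $L$ at $z=0$. Thus, $T$ is even with probability $1/2$, and conditioning on its parity does not change its moments of order less than $L$.

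Let $X^0$ and $X^1$ have the law of $J+T/2$, conditioned on $T$ being even and odd, respectively. Their mean is at most $J+4q\le5J$, and their variance is at most $10q\ell/4\le5L$. They lie in $[J,J+R]$, with $R=q(\ell^2+2)/2$. If $q=J$, then $R\le6L^2/J$. If $q=L$, then $R=3L/2$. In both cases,
\begin{equation}
\label{eq:range}
\frac{tR^2}{J+R}\le\frac{6tL^2}{J}=0.03\,L .
\end{equation}

Let $p_\alpha$ be the mass function of $\Poi(\alpha)$, and let $f_0,f_1$ be those of the two mixtures. Put $\lambda=t(J+R)$. The following expansion is standard (see \cite{jhw}). From $\sum_jp_\alpha(j)p_\beta(j)/p_\lambda(j)=e^{(\alpha-\lambda)(\beta-\lambda)/\lambda}$, we get
\[
\sum_j\frac{(f_0(j)-f_1(j))^2}{p_\lambda(j)}=\sum_{r\ge0}\frac{\big(\E(tX^0-\lambda)^r-\E(tX^1-\lambda)^r\big)^2}{r!\,\lambda^r}.
\]
The terms with $r<L$ vanish. By (\ref{eq:range}) and $r!\ge(r/e)^r$, the others sum to at most
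\[
4\sum_{r\ge L}\frac{(0.03L)^r}{r!}\le4\sum_{r\ge L}9^{-r}\le8\cdot9^{-L}.
\]
By the Cauchy--Schwarz inequality, $\sum_j|f_0(j)-f_1(j)|\le\sqrt8\cdot3^{-L}$.
\end{proof}

These cells are now inserted into a distribution similar to the distribution $U$ of \cite{bonnici}. The other cells stay at the floor, and the last cell takes what is left, so that the total is exactly $M$. It has to be checked that the last cell does not reveal the choice.

\begin{proposition}
\label{prop:low2}
$S(\mathbb{K},\eps)\ge cM/(\eps\Lambda)$.
\end{proposition}
\begin{proof}
If $\eps M$ is bounded by an absolute constant, then $M/(\eps\Lambda)\le C/\eps^2$ and Proposition \ref{prop:low1} applies. Thus, $\eps M$ is assumed to be large. Set
\[
k=\lfloor4\eps M\rfloor+1,\quad J=\Big\lfloor\frac{M}{200k}\Big\rfloor,\quad L=\lceil\log(100k)\rceil,\quad t=\frac{J}{200L}.
\]
Then $k\le n-1$ and $k\le5\eps M$. Since $\eps\le10^{-3}$, we have $J\ge1$ and $J\ge1/(2000\eps)$. Moreover, $L\le C\Lambda$ and $tM\ge k/L\ge8$.

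For $u\in\{0,1\}$, a random distribution $P^u$ is built as follows. The first $k$ cells receive independent copies $X_1,\dots,X_k$ of the variable $X^u$ of Proposition \ref{prop:cell}. If their sum exceeds $M/2$, they all receive $J+u/2$ instead. The expected sum is at most $5kJ\le M/40$, so this reset has probability at most $1/20$. The cells $k+1,\dots,n-1$ receive $b$ quanta each, and the last cell receives the remaining quantity $W$. Since $bn\le M/2$, we have $W\ge1$. Therefore, it always holds that
\[
P^0\in\mathbb{K},\qquad TV(P^1,\mathbb{K})\ge\frac k{4M}>\eps .
\]

Let $\mathcal{L}_u$ be the law of the counts of $\Poi(tM)$ samples from $P^u$. Let
\[
w=M-b(n-k-1)-k\,\E X^u\ge M/3,
\]
which does not depend on $u$. Let $\mathcal{L}_u'$ be the law of the counts when no reset is made and the last count is replaced by an independent $\Poi(tw)$ variable. The laws $\mathcal{L}_0'$ and $\mathcal{L}_1'$ are products which differ in $k$ factors, thus
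\[
TV(\mathcal{L}_0',\mathcal{L}_1')\le2k\,3^{-L}\le1/50 .
\]
The KL divergence of $\Poi(\alpha)$ from $\Poi(\beta)$ is at most $(\alpha-\beta)^2/\beta$. By Pinsker's inequality, their total variation distance is at most $|\alpha-\beta|/\sqrt{2\beta}$. When no reset occurs, $w-W=\sum_i(X_i-\E X_i)$, and this sum has variance at most $5kL$. Hence,
\[
TV(\mathcal{L}_u,\mathcal{L}_u')\le\frac1{20}+\sqrt{\frac{5tkL}{2w}}\le\frac1{20}+\frac1{50},
\]
where $tkL\le M/40000$ has been used. Altogether, $TV(\mathcal{L}_0,\mathcal{L}_1)\le0.16$.

Suppose that a tester uses $S\le tM/2$ samples. The number of Poisson samples is independent of $P^u$ and, by Chebyshev's inequality, it is at least $S$ with probability at least $1/2$. In that event, run the tester on the first $S$ samples of a random ordering, and otherwise reject. The probabilities of acceptance under $\mathcal{L}_0$ and $\mathcal{L}_1$ differ by at least $1/6>0.16$, a contradiction. Thus, $S>tM/2\ge cM/(\eps\Lambda)$.
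\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Relation with known bounds}
Let $n\ge M\ge3$. If $\eps\ge M^{-1/2}$, then $\Lambda$ has order $\log M$. Otherwise, $M/\eps\le\sqrt M/\eps^2$. This gives the simplified formula of the Introduction, whose two terms cross when $\eps$ has order $(\log M)/\sqrt M$. Table \ref{tab:compare} compares it with the earlier results.

\begin{table}[h]
\small
\centering
\begin{tabular}{l|l|c}
\hline
Source & Range of $\eps$ & Number of samples\\
\hline
Learning up to relabelling \cite{valiant,hjw} & not too small & $O(M/(\eps^2\log M))$\\
Goldreich and Ron \cite{gr} & constant & $\Omega(M^\alpha)$, for all $\alpha<1$\\
Canonne, Sen and Yang \cite{csy} & constant & $\Omega(M/\log M)$\\
Theorem \ref{thm:main} & $\eps\le10^{-3}$ & $\Theta(M/(\eps\log M)+\sqrt M/\eps^2)$\\
\hline
\end{tabular}
\caption{Bounds for testing $\mathbb{G}_{M,n}$ when $M\le n=O(M)$.}
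\label{tab:compare}
\end{table}

Above the crossing point, the new result gains a factor of order $1/\eps$ on both the previous upper-bound and the previous lower-bound. In this range, it has the same order as the complexity $\Theta(M/(\eps\log M))$ of testing whether the support has at most $M$ cells \cite{wang}. However, the reason for the factor $1/\eps$ is different. For the support size, a hard instance can be scaled down to total mass $\eps$. Here, such a mass holds only $\eps M$ quanta, which cancels the gain, and the heavy cells of Proposition \ref{prop:cell} are used instead. Below the crossing point, testing the quantum is harder than testing the support size.

\section{Conclusion}
The number of samples needed to check that a distribution is formed by the quantum $1/M$ has been determined up to absolute constants. It is the sum of two costs. The first one is paid for finding half a quantum in about $\eps M$ heavy cells, and the second one is paid for finding a small displacement shared by all the occupied cells. For grained distributions, the number of cells has a sharp threshold: the problem is void for $n\le4\eps M$, and the first cost is fully present for $n\ge4\eps M+2$.

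The constants have not been optimized. The upper-bound also holds for $\eps>10^{-3}$, for the at most two values of $n$ inside the threshold window, and for $\mathbb{Q}_{M,n}$ with $n>M/2$, but a matching lower-bound is not claimed in these cases.

\end{document}
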